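\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,theorem,cite,physics}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\Blame}{Blame}
\allowdisplaybreaks

\title{Byzantine Quantum Private Information Retrieval Without a Dealer and Errorless Multiparty Quantum Computation for $N>4B$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum private information retrieval (QPIR) schemes that tolerate $B$ Byzantine servers out of $N$ owe their superdense coding gain to an entangled state that is assumed to be distributed correctly. We remove this assumption and keep zero error. We prove that if $N>4B$, the servers can run any circuit over a standard universal gate set, on qudits of prime dimension $p>99N$, exactly as a trusted party would. There is no error, no leakage and no abort, and the cost is polynomial in $N$, $p$ and the circuit size. We assume a synchronous network with private noiseless quantum links and classical broadcast, and a fixed set of Byzantine servers of unlimited power. Since $N>4B$ is known to be necessary for errorless verifiable quantum secret sharing, this is a quantum counterpart of the Ben-Or--Goldwasser--Wigderson theorem with the optimal threshold. To our knowledge, no errorless protocol had reached this threshold, even for secret sharing. As a consequence, the rates of Nomeir, Aytekin and Ulukus for $X$-secure $B$-Byzantine $T$-colluding QPIR are achievable with zero error by initially unentangled servers, after a data-independent setup whose communication is not counted as download.
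\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers while hiding which one. The best ratio of message length to download is found in \cite{c_pir}. It is extended to $T$ colluding servers in \cite{colluding} and to $B$ Byzantine servers in \cite{byzantine_tpir}. When the stored data must also be hidden from any $X$ servers, cross-subspace alignment (CSA) \cite{csa} gives the zero-error rate $1-\frac{X+T+2B}{N}$ \cite{jafar_byzantine}.

In quantum PIR (QPIR), the servers share an entangled state and answer with qudits, which can double the rate \cite{qpir,qtpir,nsumbox}. Nomeir, Aytekin and Ulukus \cite{source} ask what Byzantine servers can do in this setting. They show that the doubling survives arbitrary operations by the Byzantine servers on their individual qudits when $X+T\geq N/2$. Coded storage, unresponsive servers and eavesdroppers are treated in \cite{lujafar,alliance}.

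These schemes start from a correctly distributed entangled state, so they rely on an honest dealer. The extreme attack mentioned in \cite{source} is that the Byzantine servers break the entanglement. Once the state is in place, anything they do to their own qudits, including a measurement, is a correctable error. The danger arises while the state is being made. A server in charge of making it can hand out maximally mixed qudits, after which Pauli-encoded answers carry no information. Testing random copies of the state leaves a positive probability of error. It is therefore natural to ask whether mutually distrustful servers can create their entanglement \emph{exactly}.

This is a question about secure multiparty computation. Classically, Ben-Or, Goldwasser and Wigderson \cite{bgw} show that errorless computation is possible when $N>3B$. Cr\'epeau, Gottesman and Smith \cite{cgs} give verifiable quantum secret sharing (VQSS) for $N>4B$ and quantum computation for $N>6B$, both with exponentially small error. Their no-cloning argument shows that errorless VQSS requires $N>4B$. If a small error is allowed, $N>2B$ suffices \cite{bcghs}; see also \cite{lrw}. Recently, Bafna, Nguyen and Zhang \cite{bnz} obtained zero-error VQSS and quantum computation against an inverse polylogarithmic fraction of corrupted players and links. A related line of work studies fault tolerance under adversarial errors \cite{bgv}, up to a constant fraction of them \cite{constfrac}. We know of no errorless protocol that matches the bound of \cite{cgs}.

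In this paper, we match that bound with a polynomial-cost protocol for universal computation on qudits of prime dimension $p>99N$, against a fixed set of Byzantine servers in the network model of \cite{cgs}. The rates of \cite{source} exceed the classical rate only when $N>4B$, so none of them needs a dealer.

There are two new ingredients. The first is an exact test of a distributed state. Each server encodes its share and lends the pieces to the others, who compute parity checks under masks supplied by a verifier and then return the pieces. An honest verifier makes the test sound with certainty, and a Byzantine verifier cannot damage the state in a test that passes. The second ingredient handles non-Clifford gates. With $N=4B+1$, our distillation code detects bad magic states but cannot decode them uniquely. We show that list decoding still yields at most four servers, one of which is certainly Byzantine. Removing all four preserves the inequality $N>4B$.

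Several tools are borrowed. The quantum Reed--Solomon code is from \cite{ab}. Encoding the shares again, and analyzing only the checks supported on honest servers, are from \cite{cgs}. We also use encoded syndrome extraction \cite{steane}, player elimination \cite{hmp}, and checking by several verifiers \cite{bth}. The distillation circuit is a standard one \cite{bk,campbell,kt}; untrusted magic states are tested and distilled, with small error, in \cite{dulek}. The list decoding argument is that of Guruswami and Wang \cite{gw}.

\section{Problem Formulation}
Throughout, $B\geq1$, $N\geq2$, $p\geq5$ is prime, $\F=\F_p$ and $\omega=e^{2\pi i/p}$. A qudit has basis $\ket{x}$, $x\in\F$. For $c\in\F$, the \emph{Clifford gates} are
\begin{align*}
&\mathsf X(c)\ket{x}=\ket{x+c}, &&\mathsf Z(c)\ket{x}=\omega^{cx}\ket{x},\\
&\mathsf M(c)\ket{x}=\ket{cx}\ (c\neq0), &&\mathsf S(c)\ket{x}=\omega^{cx^2}\ket{x},
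\end{align*}
together with $\mathsf{SUM}(c)\ket{x,y}=\ket{x,y+cx}$ and $\mathsf F\ket{x}=p^{-1/2}\sum_y\omega^{xy}\ket{y}$. On $k$ qudits, $O(k^2)$ such gates implement any invertible linear map of the basis labels, and any phase $\omega^{q(x)}$ with $q$ a polynomial of degree at most two.

The \emph{cubic gate} is $\mathsf U\ket{x}=\omega^{x^3}\ket{x}$. Since $6xyz$ is a signed sum of seven cubes of linear forms, these gates implement the Toffoli gate exactly. They thus contain the universal set of \cite{ab} that is used in \cite{cgs}.

\begin{definition}[Network]\label{network}
The $N$ servers operate in synchronous rounds. Every pair has a private, authenticated, noiseless quantum channel, and every server can broadcast classical messages. There is no prior entanglement or shared randomness. An adversary controls a set $\mathcal B$ of at most $B$ servers, fixed in advance. It has unlimited quantum power and may read the messages it receives in a round before sending its own. Missing or malformed messages are replaced by default values.
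\end{definition}

\begin{definition}[Program]
A program of length $\ell$ is a public list of $\ell$ instructions. An instruction creates a qudit in state $\ket0$, takes an input qudit from a specified server, applies one of the above gates, or outputs a qudit to a server. The recipient of an output may be publicly named when that instruction is reached. A program without cubic gates is a Clifford program.
\end{definition}

In the \emph{ideal execution}, a trusted party follows the program. The Byzantine servers can only choose their own inputs and receive their own outputs. VQSS is the program that takes one input and then outputs it to a server named afterwards \cite{cgs}.

\begin{definition}[Errorless protocol]
Consider an environment that supplies the honest inputs, names the recipients, receives the honest outputs, and may interact with the adversary at any time. A protocol for a program is errorless if, for every adversary, there is an adversary in the ideal execution (a simulator) that controls the same servers and leaves every environment in exactly the same final state.
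\end{definition}

We next define \emph{dealer-free} quantum $X$-secure $B$-Byzantine $T$-colluding PIR (QXBTPIR). The servers first run a setup protocol on the network of Definition~\ref{network}, independently of all data. Server $u$ then receives a classical storage $S_u$ of the messages $W_1,\ldots,W_K\in\F^L$ and a classical query $Q_u$ for the desired index $\theta$. We require
\begin{align}
I(W_{[K]};S_{\mathcal X})&=0, && |\mathcal X|\leq X,\label{security}\\
I(\theta;Q_{\mathcal T})&=0, && |\mathcal T|\leq T.\label{privacy}
\end{align}
Each honest server acts locally and sends one qudit to the user. The servers in $\mathcal B$, which are the same as in the setup, may act jointly and may know all the classical data. The user must recover $W_\theta$ with probability one. The rate is $R_Q=L/N$. As with the dealer's communication in \cite{source}, the setup is not counted as download.

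\section{Main Results}
\begin{theorem}\label{main}
In the network of Definition~\ref{network}, the following hold.
\begin{enumerate}
\item If $N>4B$ and $p>99N$, every program of length $\ell$ has an errorless protocol. In the worst case, it sends or broadcasts $O(\ell N^5)$ qudits and dits and takes time polynomial in $\ell$, $N$ and $p$. For Clifford programs, including VQSS, $p>N$ suffices.
\item If $N\leq4B$, VQSS has no errorless protocol.
\end{enumerate}
\end{theorem}

The first part is our contribution. The second is due to \cite{cgs}, and we include its short proof.

\begin{theorem}\label{pir}
Let $N>X+T+2B$ and $p>2N$. For every $K$, dealer-free QXBTPIR is achievable with zero error at the rate
\begin{align}
R_Q=2\left(1-\frac{X+T+2B}{N}\right)\label{rate1}
\end{align}
if $X+T\geq N/2$, and at the rate
\begin{align}
R_Q=\max\left\{1-\frac{4B}{N},\,1-\frac{X+T+2B}{N}\right\}\label{rate2}
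\end{align}
if $X+T<N/2$.
\end{theorem}

\begin{remark}
These are the rates that \cite[Thm.~1]{source} obtains from a given entangled state. What is new is that the Byzantine servers take part in creating it. More generally, for $N>4B$ and $p>N$, Theorem~\ref{main} can replace the dealer of any stabilizer state of qudits, such as the state of an $N$-sum box over $\F_p$ \cite{nsumbox}.
\end{remark}

\begin{remark}
The threshold in Theorem~\ref{main} is optimal for the class of all programs. We do not claim that every individual task, such as preparing one particular state, requires $N>4B$.
\end{remark}

\section{Achievable Scheme}\label{scheme}
This section proves the first part of Theorem~\ref{main} for Clifford programs, and then Theorem~\ref{pir}.

\subsection{The Committee and Its Code}
The work is done by a public committee $\mathcal P\subseteq[N]$ of $n=4b+1$ \emph{members}, at most $b$ of which are Byzantine. Initially $b=B$. For the analysis, write $J=\mathcal P\cap\mathcal B$ and $H=\mathcal P\setminus\mathcal B$. Since $p>N$, we can regard the members as distinct nonzero elements of $\F$.

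Let $V\subseteq\F^{\mathcal P}$ consist of the evaluations of polynomials of degree at most $2b$. We identify $f\in V$ with its polynomial, and put $V_0=\{f\in V:f(0)=0\}$. Nonzero words of $V$ have weight at least $2b+1$, and $b$ errors can be corrected efficiently.

Let $\gamma_u\neq0$ be the Lagrange weights with $\sum_u\gamma_uh(u)=h(0)$ for $\deg h\leq4b$. We take orthogonal complements with respect to $\langle x,y\rangle=\sum_u\gamma_ux(u)y(u)$. Then
\begin{align}
\langle f,g\rangle=f(0)g(0)\quad(f,g\in V),\qquad V^\perp=V_0.\label{duality}
\end{align}
For a subspace $\Lambda$, let $\Lambda^H$ be the set of its vectors that vanish on $J$. Since the complement of an intersection is the sum of the complements,
\begin{align}
x\perp\Lambda^H\iff x\text{ agrees on $H$ with a word of }\Lambda^\perp.\label{agree}
\end{align}

A \emph{block} consists of $n$ qudits, one per member. On a block, let $\bX(x)=\bigotimes_u\mathsf X(x(u))$ and $\bZ(z)=\bigotimes_u\mathsf Z(\gamma_uz(u))$. A qudit is encoded by
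\begin{align}
\ket{a}\mapsto\ket{\bar a}=p^{-b}\sum_{f\in V:\,f(0)=a}\ket{f}.
\end{align}
The code is stabilized by $\bX(f)$ and $\bZ(f)$, $f\in V_0$. Measuring these stabilizers after an error $\bX(x)\bZ(z)$ reveals the cosets $x+V$ and $z+V$. If $x,z\in V$, the error acts on the encoded qudit as $\mathsf X(x(0))\mathsf Z(z(0))$.

Every Clifford gate can be applied to encoded qudits by local gates. For $\mathsf X(c)$, $\mathsf M(c)$ and $\mathsf{SUM}(c)$, each member applies the same gate. For $\mathsf Z(c)$, $\mathsf S(c)$ and $\mathsf F$, member $u$ applies $\mathsf Z(\gamma_uc)$, $\mathsf S(\gamma_uc)$ and $\mathsf F\mathsf M(\gamma_u)$, respectively; this follows from \eqref{duality}. The last operation, the \emph{block Fourier transform}, conjugates $\bX(f)$ to $\bZ(f)$ and $\bZ(f)$ to $\bX(-f)$.

\subsection{Computing on Valid Blocks}
We say that an operator \emph{holds} if the global state is supported in its $+1$ eigenspace. The adversary cannot affect whether an operator on honest registers holds. A block is \emph{valid} if $\bX(f)$ and $\bZ(f)$ hold for all $f\in V_0^H$.

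\begin{lemma}\label{split}
The honest part of a valid block lies in the space with orthonormal basis
\begin{align}
\ket{a;y}\propto\sum_{f\in V:\,f(0)=a,\,f|_J=y}\ket{f|_H},\quad a\in\F,\ y\in\F^J.
\end{align}
This space is the tensor product of a \emph{logical qudit} $a$ and a \emph{gauge register} $y$. If $\bZ(f)$ also holds for all $f\in V^H$, the logical qudit is in state $\ket0$.
\end{lemma}

\begin{Proof}
By \eqref{agree}, the $\bZ$ conditions restrict the basis labels to $f|_H$ with $f\in V$. Here $f$ is unique because $|H|>2b$. The $\bX$ conditions make the amplitudes constant on cosets of $V_0^H$. These cosets are labelled by $(f(0),f|_J)$, and all labels occur because $|J|+1\leq2b+1$. Finally, for $f\in V^H$, the operator $\bZ(f)$ multiplies $\ket{a;y}$ by $\omega^{f(0)a}$, and some such $f$ has $f(0)=1$.
\end{Proof}

A \emph{zero block} is a valid block with logical state $\ket0$. The committee uses four procedures.
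\begin{itemize}
\item \emph{Gate.} The members apply a Clifford gate locally, as above.
\item \emph{Measurement.} The members measure a block in the computational basis and broadcast the results. Everyone decodes the word to $f\in V$ and takes $f(0)$.
\item \emph{Delivery.} The members send a block to a server. It measures the stabilizers, corrects up to $b$ errors, and decodes.
\item \emph{Input.} The members turn two zero blocks into a logical Bell pair and deliver one half to a server. The server teleports its qudit and broadcasts the two outcomes. The members apply the Pauli correction to the other half.
\end{itemize}

\begin{lemma}\label{box}
On valid blocks, these procedures perform the intended operations on the logical qudits exactly, and the remaining blocks stay valid. The input of a Byzantine server amounts to a qudit supplied by the adversary. The adversary's view can be generated exactly from the gauge registers, the logical measurement outcomes, and the logical qudits delivered to Byzantine servers.
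\end{lemma}

\begin{Proof}
By Lemma~\ref{split}, $\ket{\bar a}=\ket a\otimes\ket\Phi$, where $\ket\Phi\propto\sum_y\ket y\ket y$ joins the gauge register to the qudits of $J$.

\emph{Gate.} Let $\mathsf C_H\otimes\mathsf C_J$ be the local implementation of $\mathsf C$, on one or two blocks. It maps $\ket\psi\ket\Phi$ to $\mathsf C\ket\psi\ket\Phi$. We have $(I\otimes\mathsf C_J^\dagger)\ket\Phi=(\mathsf C_J^*\otimes I)\ket\Phi$, where $*$ is complex conjugation, and $\ket\Phi$ has full Schmidt rank. Hence $\mathsf C_H$ acts on the valid space as $\mathsf C$ on the logical qudits and $\mathsf C_J^*$ on the gauge registers.

\emph{Measurement.} The honest outcomes can be produced by measuring $a$ and $y$, and then choosing $f\in V$ uniformly with $f(0)=a$ and $f|_J=y$. The broadcast word differs from $f$ only on $J$, so everyone obtains $a$.

\emph{Delivery.} A Byzantine recipient receives the logical qudit and the gauge register. For an honest recipient, consider the states $(I\otimes\bX(x)\bZ(z))\ket\Phi$ with $x,z$ supported on $J$. They form a basis for the gauge register together with the qudits sent by $J$. Distinct pairs $(x,z)$ have distinct syndromes and are corrected. The recipient therefore measures in this basis and obtains the undisturbed logical qudit.

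\emph{Input.} By the above, this is teleportation through a fresh logical Bell pair. For an honest server, the two outcomes are uniform and independent of everything else. A Byzantine server receives one half of the pair and chooses a Pauli operator for the other half. The adversary could have prepared that qudit by itself.
\end{Proof}

\subsection{An Exact Test}
It remains to create zero blocks. A member $d$ distributes a block $D=(D_u)_{u\in\mathcal P}$, and the committee tests it. Let $\Lambda\in\{V,V_0\}$ have basis $(\lambda_i)_i$, and put $c_{iu}=\gamma_u\lambda_i(u)$. For a member $w$, the \emph{verifier}, $\mathtt{Test}(\Lambda,w)$ is as follows.
\begin{enumerate}
\item Each member $u$ encodes $D_u$ into a block $G_u$. The verifier prepares a block $R_i$ in state $\ket{\bar0}$ for each $i$. Member $v$ receives the $v$th qudits $G_{uv}$ and $R_{iv}$ of all these blocks.
\item Each $v$ adds $\sum_uc_{iu}G_{uv}$ to $R_{iv}$ with $\mathsf{SUM}$ gates, measures $R_{iv}$, and broadcasts the outcome $m_i(v)$. If some $m_i\notin V_0$, the test \emph{fails}. In that case each $v$ also measures every $G_{uv}$ and broadcasts the outcome $g_u(v)$.
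\item Otherwise, each $v$ returns $G_{uv}$ to $u$, who measures the stabilizers of $G_u$. If both cosets are trivial, $u$ decodes $G_u$ back into $D_u$. If not, $u$ broadcasts a word $y\notin V$ from a nontrivial coset. The test \emph{fails} if any member broadcasts a word outside $V$, and \emph{passes} otherwise.
\end{enumerate}

\begin{lemma}\label{pass}
Suppose that $\mathtt{Test}(\Lambda,w)$ passes.
\begin{enumerate}
\item Each operator $\bZ(f)$, $f\in\Lambda^H$, and $\bX(f)$, $f\in(\Lambda^\perp)^H$, that held on $D$ before the test still holds.
\item If $w$ is honest, then $\bZ(f)$ holds on $D$ for every $f\in\Lambda^H$.
\end{enumerate}
\end{lemma}

\begin{Proof}
Fix all measurement outcomes and a Kraus operator for each action of the adversary. We determine the resulting operator on $D_H=(D_u)_{u\in H}$.

The qudits $G_{uv}$ with $u,v\in H$ never leave honest hands. Step 2 acts on them only through projectors onto values of the sums $\sum_{u\in H}c_{iu}G_{uv}$. By Fourier expansion, a product of these projectors is a linear combination of operators
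\begin{align}
\bigotimes_{u\in H}\bZ\Big(\sum_ic_{iu}\eta_i\Big)_{G_u},
\end{align}
where the vectors $\eta_i\in\F^{\mathcal P}$ do not depend on $u$. The qudits $G_{uv}$ with $u\in H$ and $v\in J$ pass through the adversary, and we expand the operator on them in the Pauli basis. Thus, between encoding and stabilizer measurement, the total operator is a sum of terms
\begin{align}
\Big(\bigotimes_{u\in H}\bX(x_u)\bZ(z'_u)\Big)\otimes O,\qquad z'_u=z_u+\sum_ic_{iu}\eta_i.
\end{align}
Here $x_u$ and $z_u$ are supported on $J$, and $O$ acts on the other registers.

Since every honest $u$ finds trivial cosets, a term survives only if $x_u,z'_u\in V$ for all $u\in H$. Then $x_u=0$, because its weight is at most $b$. Choose $\phi\in V^H$ with $\phi(0)=1$, and let $\lambda=\sum_i\langle\eta_i,\phi\rangle\lambda_i\in\Lambda$. By \eqref{duality},
\begin{align}
z'_u(0)=\langle z'_u,\phi\rangle=\sum_ic_{iu}\langle\eta_i,\phi\rangle=\gamma_u\lambda(u).
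\end{align}
After decoding, the total operator therefore has the form
\begin{align}
\sum_{\lambda\in\Lambda}\bZ(\lambda|_H)_{D}\otimes O_\lambda,\label{kraus}
\end{align}
where $\lambda|_H$ is extended by zero and $O_\lambda$ does not act on $D_H$. This commutes with the operators in the first claim, which proves that claim.

Now let $w$ be honest. The operator \eqref{kraus} is diagonal on $D_H$. It is thus enough to show that a basis state $\ket{x}$ of $D_H$ can pass only if $x\perp\Lambda^H$. The honest actions in Step 2 are permutations of the computational basis followed by measurements in it. To compute the distribution of the broadcasts, we may therefore assume that honest members measure their qudits on receipt. On $H$, the block $R_i$ then yields a word $\hat r_i\in V_0$. For $u\in H$, the block $G_u$ yields a word $\hat g_u\in V$ with $\hat g_u(0)=x(u)$.

Let $f=\sum_i\kappa_i\lambda_i\in\Lambda^H$. Since $\sum_i\kappa_ic_{iu}=\gamma_uf(u)$ vanishes for $u\in J$, every $v\in H$ satisfies
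\begin{align}
\sum_i\kappa_im_i(v)=\sum_i\kappa_i\hat r_i(v)+\sum_{u\in H}\gamma_uf(u)\hat g_u(v).
\end{align}
If the test passes, both sides are polynomials in $v$ of degree at most $2b<|H|$, so they coincide. Evaluating at $0$ gives $\langle f,x\rangle=0$.
\end{Proof}

\begin{lemma}\label{fail}
Assume that, if $d$ is honest, $\bZ(f)$ holds on $D$ for all $f\in\Lambda^H$ before the test. If the test fails, the broadcasts determine a set of at most three members that contains a Byzantine member.
\end{lemma}

\begin{Proof}
Let $C\in\{V,V_0\}$, let $y\notin C$ be a word, and let $\mathcal O$ be a set of members. If some word of $C$ is within distance $b$ of $y$, put $\Blame(\mathcal O,y,C)=\mathcal O\cup\{v\}$, where $v$ is the first position at which the two differ. Otherwise put $\Blame(\mathcal O,y,C)=\mathcal O$. By unique decoding, this set meets $J$ provided that
\begin{align}
\mathcal O\subseteq H\ \Longrightarrow\ y\text{ agrees on $H$ with a word of }C.\label{blame}
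\end{align}

\emph{Failure in Step 2.} Everyone computes $r_i=m_i-\sum_uc_{iu}g_u$. For $v\in H$, the values $g_u(v)$ and $r_i(v)$ are distributed as if $v$ had measured its qudits on receipt. If some $g_u\notin V$, output $\Blame(\{u\},g_u,V)$. Otherwise, if some $r_i\notin V_0$, output $\Blame(\{w\},r_i,V_0)$. Condition \eqref{blame} holds in both cases, because honest members distribute correctly encoded blocks.

In the remaining case, define $x(u)=g_u(0)$. Each $m_i$ lies in $V$ and has $m_i(0)=\langle\lambda_i,x\rangle$. Since the test failed, $x\notin\Lambda^\perp$. Output $\Blame(\{d\},x,\Lambda^\perp)$. For honest $u$, the word $g_u\in V$ is determined by its entries on $H$, so $x|_H$ is a possible outcome of measuring $D_H$. If $d$ is honest, the assumption and \eqref{agree} give \eqref{blame}.

\emph{Failure in Step 3.} Let $u$ be the first member that broadcasts a word $y\notin V$. Output $\Blame(\{u,w\},y,V)$. To check \eqref{blame}, suppose that $u$ and $w$ are honest, and let $f\in V_0^H$. The operator $\bZ(f)_{G_u}$ holds after Step 1 and commutes with Step 2. If $\mathsf A$ denotes the additions made by the honest members, then
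\begin{align}
\mathsf A^\dagger\,\bX(f)_{G_u}\,\mathsf A=\bX(f)_{G_u}\prod_i\bX(-c_{iu}f)_{R_i}.
\end{align}
Every factor on the right holds after Step 1. So $\bX(f)_{G_u}$ holds after the additions, and measuring the blocks $R_i$ does not change this. Hence $G_u$ is valid when it comes back. Both measured cosets are then orthogonal to $V_0^H$, and \eqref{agree} gives \eqref{blame}.
\end{Proof}

\begin{lemma}\label{zero}
With $O(n^3)$ qudits and dits of communication, the committee either creates a zero block or publicly names at most three members, one of which is Byzantine.
\end{lemma}

\begin{Proof}
The first member $d$ distributes $\ket{\bar0}$. The committee runs $\mathtt{Test}(V,w)$ for $b+1$ different verifiers $w$, one after another. It applies the block Fourier transform, runs $\mathtt{Test}(V_0,w)$ for the same verifiers, and undoes the transform. It stops at the first failure.

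If $d$ is honest, $\bZ(f)$, $f\in V^H$, and $\bX(f)$, $f\in V_0^H$, hold initially. By Lemma~\ref{pass}, these operators, or their Fourier transforms in the second series, hold before each test. Lemma~\ref{fail} therefore applies to any failure.

Suppose that all tests pass. One of the verifiers is honest. By Lemma~\ref{pass}, $\bZ(f)$ holds for all $f\in V^H$ after the first series. The transform turns these operators into $\bX(f)$, $f\in V^H$. The second series preserves them, since $V_0^\perp=V$, and establishes $\bZ(f)$, $f\in V_0^H$. Undoing the transform gives a zero block by Lemma~\ref{split}. Each of the $2b+2$ tests costs $O(n^2)$.
\end{Proof}

\subsection{Running a Clifford Program}\label{running}
The protocol begins with a \emph{preparation} that uses no inputs. The committee creates one zero block for each qudit that the program creates, and two for each input. Whenever a set of suspects is named, it is enlarged to exactly four members by a fixed rule, and these four are removed from $\mathcal P$. Then $b$ is decreased by one, all blocks are discarded, and the preparation restarts.

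The new committee again has $4b+1$ members, at most $b$ of them Byzantine. When $b=0$, no failure is possible. Hence there are at most $B$ restarts, and we pad the preparation to its worst-case duration. The committee then follows the program, using the procedures of Lemma~\ref{box}. These cannot fail. Servers outside the committee still give inputs and receive outputs.

We now describe the simulator. It runs the preparation with the adversary, playing all honest servers. This is a perfect imitation, since no inputs are involved. At the end, all logical qudits are in a known pure state, so they are decoupled from everything else. The simulator keeps the gauge registers, and from then on the trusted party holds the logical qudits of the program.

For a gate, the simulator applies $\mathsf C_J^*$ to the gauge registers. For an honest input, it performs the gauge operations of that procedure with two uniformly random outcomes. For a Byzantine input, it runs the procedure on a Bell pair of its own and submits the resulting logical qudit. For an honest output, it discards the gauge register and whatever $J$ sends. For a Byzantine output, it combines the qudit from the trusted party with the gauge register, as in Lemma~\ref{split}, and hands over the result.

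By Lemma~\ref{box} and induction, the joint state of the logical qudits, gauge registers, adversary and environment is the same in the real and ideal executions after every instruction. The protocol is therefore errorless. Its communication is $O(\ell N^4)$.

\subsection{Retrieval}
We prove Theorem~\ref{pir}. The retrieval step follows \cite{source,lujafar}; we give it in full so that joint attacks are covered.

First suppose $N>4B$. Let $k_1=\lceil N/2\rceil$ and $k_2=\lfloor N/2\rfloor$. Let $\mathrm{RS}_k$ consist of the evaluations at $1,\ldots,N$ of polynomials of degree less than $k$. With $\nu_u=\prod_{v\neq u}(u-v)^{-1}$, the codes $\mathrm{RS}_{k_1}$ and $\mathrm{RS}_{k_2}$ are dual under the form $\sum_u\nu_ux_uy_u$. In the setup, the servers run the Clifford program that prepares
\begin{align}
\ket\Psi\propto\sum_{c\in\mathrm{RS}_{k_1}}\ket c
\end{align}
and outputs its $u$th qudit to server $u$. By Section~\ref{running}, the result is exactly $\ket\Psi$, up to a quantum operation on the qudits of $\mathcal B$ and the adversary's memory.

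For $i\in\{1,2\}$, let $M_i=\max\{X+T,k_i\}$ and $L_i=N-2B-M_i\geq0$. Put $L=L_1+L_2$ and $\beta_l=N+l$. For $l\in[L_i]$, let $W(i,l)\in\F^K$ list the $(i,l)$th symbols of all messages. The storage and queries are
\begin{align}
S_u(i,l)&=W(i,l)+\sum_{s=1}^X(\beta_l-u)^sY_s(i,l),\\
Q_u(i,l)&=\frac{1}{\beta_l-u}\Big(e_\theta+\sum_{s=1}^T(\beta_l-u)^sZ_s(i,l)\Big),
\end{align}
where $e_\theta$ is the $\theta$th unit vector and the $Y_s(i,l),Z_s(i,l)\in\F^K$ are independent and uniform. Up to scaling these are Shamir shares, so \eqref{security} and \eqref{privacy} hold. Server $u$ computes
\begin{align}
A_u(i)=\sum_lS_u(i,l)\cdot Q_u(i,l)=\sum_{l}\frac{W_\theta(i,l)}{\beta_l-u}+I_i(u),\label{answer}
\end{align}
where $I_i$ is a polynomial of degree less than $X+T$. It applies $\mathsf X(A_u(1))\mathsf Z(\nu_uA_u(2))$ to its qudit and sends it.

The user measures the stabilizers of $\ket\Psi$. Expand the adversary's total action in Pauli operators on $\mathcal B$. Every possible outcome is then a pair of cosets $A(i)+\Delta_i+\mathrm{RS}_{k_i}$, $i\in\{1,2\}$, with $\Delta_i$ supported on $\mathcal B$. Any word in the $i$th coset is within distance $B$ of a word of the form \eqref{answer}, with the same message symbols and $\deg I_i<M_i$. After coordinate $u$ is multiplied by $\prod_l(\beta_l-u)$, the words of this form make up $\mathrm{RS}_{N-2B}$. The user corrects the errors and reads the symbols $W_\theta(i,l)$ from the partial fraction expansion.

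If $X+T\geq N/2$, then $N>4B$ holds automatically, and $L/N$ equals \eqref{rate1}. If $X+T<N/2$ and $N>4B$, then $L=N-4B$. The second rate in \eqref{rate2} needs no setup: use one instance with $M_1=X+T$, and send $A_u(1)$ in the computational basis. This proves Theorem~\ref{pir}.

\section{Generalization to Arbitrary Circuits}
We now assume $p>99N$ and add the cubic gate. It suffices to prepare valid blocks whose logical qudit is the magic state $\ket U=p^{-1/2}\sum_x\omega^{x^3}\ket x$. Indeed, subtract a data qudit $x$ from $\ket U$ and measure the latter. The outcome $c$ is uniform and independent of the data, and the data acquire the phase $\omega^{(x+c)^3}$. Clifford gates remove the terms of degree below three.

\subsection{Distillation With Exact Detection}
Let $s=99n$ and $t=33n-1$, and let $\xi$ generate $\F^*$. The points $\xi^j$, $0\leq j<s$, are distinct. Let $\mu_j\neq0$ be the Lagrange weights with
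\begin{align}
\sum_j\mu_jh(\xi^j)=h(0),\qquad\deg h<s.\label{lagrange}
\end{align}
Divide the indices into $n$ consecutive \emph{intervals} of length $99$, one for each member. For $e\in\F^s$, define $\sigma_k(e)=\sum_je_j\xi^{jk}$ and $\sigma(e)=(\sigma_1(e),\ldots,\sigma_t(e))$.

The committee performs the following steps on logical qudits, using the procedures of Lemma~\ref{box}.
\begin{enumerate}
\item For each $j$ in its interval, a member inputs $\ket{U_j}=p^{-1/2}\sum_x\omega^{\mu_jx^3}\ket x$.
\item Regard the $s$ basis labels as the values at the points $\xi^j$ of a polynomial of degree less than $s$. Apply the linear map from values to coefficients. Write the polynomial as $f+c$, where $f(z)=\sum_{k\leq t}f_kz^k$ and $c$ contains the higher terms. Measure $c$.
\item Since $3t<s$, equation \eqref{lagrange} gives
\begin{align}
\sum_j\mu_j\big(f(\xi^j)+c(\xi^j)\big)^3=f_0^3+q_c(f),
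\end{align}
where $q_c$ is a known polynomial of degree at most two in $f_0,\ldots,f_t$. Apply the phase $\omega^{-q_c(f)}$.
\item Apply $\mathsf F^{-1}$ to the qudits $f_1,\ldots,f_t$ and measure them. Call the outcome $\tau\in\F^t$.
\end{enumerate}

\begin{lemma}\label{distill}
The outcome satisfies $\tau=\sigma(e)$ for some $e$ supported on the intervals of $J$. If $\tau=0$, the remaining logical qudit is exactly $\ket U$.
\end{lemma}

\begin{Proof}
The states $\mathsf Z(e_j)\ket{U_j}$, $e_j\in\F$, form a basis of a qudit. After Step 1, the purified global state is therefore
\begin{align}
\sum_e\Big(\bigotimes_j\mathsf Z(e_j)\ket{U_j}\Big)\otimes\ket{\chi_e},
\end{align}
where $e$ ranges over vectors supported on the intervals of $J$. Given $c$, the vector $e$ contributes the phase $\omega^{\sum_{k=0}^t\sigma_k(e)f_k}$ times a constant. After Step 3, the logical part of its term is proportional to
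\begin{align}
\mathsf Z(\sigma_0(e))\ket U\otimes\bigotimes_{k=1}^t\mathsf F\ket{\sigma_k(e)}.
\end{align}
Step 4 keeps only the terms with $\sigma(e)=\tau$. Every $e$ in the sum has weight at most $99b\leq t$. Any $t$ columns of the Vandermonde matrix defining $\sigma$ are independent, so $\sigma(e)=0$ implies $e=0$.
\end{Proof}

\subsection{Naming Four Suspects}
A nonzero $\tau$ need not determine $e$. The next lemma shows that it still gives a small set of suspects. The interpolation in its proof is the folded Reed--Solomon decoder of \cite{gw}.

\begin{lemma}\label{list}
Let $\tau\neq0$, and let $\mathcal E$ be the set of vectors $e$ with $\sigma(e)=\tau$ that are supported on at most $b$ intervals. Suppose $\mathcal E\neq\emptyset$. In time polynomial in $n$ and $p$, one can find at most four intervals such that every $e\in\mathcal E$ is nonzero on one of them.
\end{lemma}

\begin{Proof}
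By \eqref{lagrange} and a dimension count, the kernel of $\sigma$ consists of the vectors $(\mu_jh(\xi^j))_j$ with $\deg h\leq66n$. Choose $y$ with $\sigma((\mu_jy_j)_j)=\tau$. Each $e\in\mathcal E$ then has the form
\begin{align}
e_j=\mu_j\big(y_j-h(\xi^j)\big),\qquad\deg h\leq66n,\label{param}
\end{align}
and $h(\xi^j)=y_j$ throughout at least $3b+1$ intervals.

Let $\delta=24b+29$. We seek polynomials $P_0,\ldots,P_4$, not all zero, with $\deg P_0\leq\delta+66n$ and $\deg P_i\leq\delta$ for $i\geq1$, such that
\begin{align}
P_0(\xi^j)+\sum_{i=1}^4P_i(\xi^j)\,y_{j+i-1}=0
\end{align}
whenever $j,\ldots,j+3$ lie in one interval. This is a homogeneous linear system with $96n=384b+96$ equations and $5(\delta+1)+66n=384b+216$ unknowns, so a nonzero solution exists.

For $h$ as in \eqref{param}, the polynomial
\begin{align}
P_0(z)+\sum_{i=1}^4P_i(z)\,h(\xi^{i-1}z)\label{key}
\end{align}
has degree at most $\delta+66n=288b+95$. It has at least $96(3b+1)=288b+96$ roots, so it is zero. In particular, $P_1,\ldots,P_4$ are not all zero.

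Consider the affine space of all $h$ of degree at most $66n$ for which \eqref{key} is zero. Let $\delta'=\max_{i\geq1}\deg P_i$, and let $\pi_i$ be the coefficient of $z^{\delta'}$ in $P_i$. If two elements of the space differ by a nonzero polynomial of degree $k$, then the coefficient of $z^{\delta'+k}$ gives $\sum_{i=1}^4\pi_i(\xi^k)^{i-1}=0$. Thus $\xi^k$ is a root of a nonzero polynomial of degree at most three. The powers $\xi^k$, $0\leq k\leq66n$, are distinct, so at most three degrees $k$ occur. The affine space therefore has dimension at most three. It follows that $\mathcal E$ spans a space of dimension at most four, and that $\mathcal E$ can be listed by examining at most $p^3$ vectors.

Now choose intervals greedily. While some $e\in\mathcal E$ vanishes on all intervals chosen so far, take such an $e$ and choose an interval on which it is nonzero. One exists because $\tau\neq0$. Each vector taken is nonzero on an interval where all later ones vanish, so these vectors are linearly independent. The process stops after at most four steps.
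\end{Proof}

\subsection{Proof of Theorem~\ref{main}}
For the first part, extend the preparation of Section~\ref{running} by one distillation for each cubic gate. The zero blocks for its inputs come from Lemma~\ref{zero}. If $\tau\neq0$, Lemmas~\ref{distill} and~\ref{list} name at most four members, one of which is Byzantine. Four members are removed as before, and the preparation restarts.

After at most $B$ restarts, every block is valid with logical state exactly $\ket0$ or $\ket U$. The simulator of Section~\ref{running} needs one addition. For a cubic gate, it samples the uniform outcome $c$ and performs the corresponding gauge operations and broadcasts of Lemma~\ref{box}. The same induction shows that the protocol is errorless. A distillation uses $O(n)$ zero blocks, so the total communication is $O(\ell N^5)$. All local computations take polynomial time.

For the second part, we follow \cite{cgs}. Suppose that $N\leq4B$ and that VQSS has an errorless protocol. Split the servers into nonempty sets $\mathcal S_1,\mathcal S_2$ of size at most $2B$. Let $(A_k)$ be Kraus operators of the honest sharing phase, from the input qudit to the memories of all servers. Let $(C_l)$ be Kraus operators of the honest output phase for a recipient in $\mathcal S_2$.

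Consider at most $B$ servers in $\mathcal S_1$ that follow the protocol, except that between the phases they apply to their memories a unitary $E$ named by the environment. In the ideal execution, the output qudit is submitted before $E$ is named. The channel from input to output is therefore the same as for $E=I$, that is, the identity. Hence $C_lEA_k\propto I$. For two such unitaries $E,E'$, possibly on different sets,
\begin{align}
A_k^\dagger E^\dagger E'A_{k'}=\sum_l(C_lEA_k)^\dagger(C_lE'A_{k'})\propto I.
\end{align}
The products $E^\dagger E'$ span all operators on the memories of $\mathcal S_1$. By the Knill--Laflamme condition \cite{kl}, the input can be recovered from $\mathcal S_2$ alone. The sharing phase does not depend on the recipient, so by symmetry the input can also be recovered from $\mathcal S_1$ alone. This contradicts the no-cloning theorem. \hfill$\blacksquare$

\begin{thebibliography}{99}

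\bibitem{chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan. Private information retrieval. {\em Jour. of the ACM}, 45(6):965--981, 1998.

\bibitem{c_pir} H.~Sun and S.~A. Jafar. The capacity of private information retrieval. {\em IEEE Trans. Info. Theory}, 63(7):4075--4088, 2017.

\bibitem{colluding} H.~Sun and S.~A. Jafar. The capacity of robust private information retrieval with colluding databases. {\em IEEE Trans. Info. Theory}, 64(4):2361--2370, 2018.

\bibitem{byzantine_tpir} K.~Banawan and S.~Ulukus. The capacity of private information retrieval from Byzantine and colluding databases. {\em IEEE Trans. Info. Theory}, 65(2):1206--1219, 2019.

\bibitem{csa} Z.~Jia, H.~Sun, and S.~A. Jafar. Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval. {\em IEEE Trans. Info. Theory}, 65(9):5783--5798, 2019.

\bibitem{jafar_byzantine} Z.~Jia and S.~A. Jafar. $X$-secure $T$-private information retrieval from MDS coded storage with Byzantine and unresponsive servers. {\em IEEE Trans. Info. Theory}, 66(12):7427--7438, 2020.

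\bibitem{qpir} S.~Song and M.~Hayashi. Capacity of quantum private information retrieval with multiple servers. {\em IEEE Trans. Info. Theory}, 67(1):452--463, 2021.

\bibitem{qtpir} S.~Song and M.~Hayashi. Capacity of quantum private information retrieval with colluding servers. {\em IEEE Trans. Info. Theory}, 67(8):5491--5508, 2021.

\bibitem{nsumbox} M.~Allaix, Y.~Lu, Y.~Yao, T.~Pllaha, C.~Hollanti, and S.~A. Jafar. $N$-sum box: An abstraction for linear computation over many-to-one quantum networks. arXiv:2304.07561.

\bibitem{source} M.~Nomeir, A.~Aytekin, and S.~Ulukus. Quantum $X$-secure $B$-Byzantine $T$-colluding private information retrieval. arXiv:2401.17252.

\bibitem{lujafar} Y.~Lu and S.~A. Jafar. Quantum $X$-secure $T$-private information retrieval from MDS coded storage with unresponsive and Byzantine servers. arXiv:2311.07829.

\bibitem{alliance} M.~Nomeir, A.~Aytekin, and S.~Ulukus. Byzantine-eavesdropper alliance: How to achieve symmetric privacy in quantum $X$-secure $B$-Byzantine $E$-eavesdropped $U$-unresponsive $T$-colluding PIR? arXiv:2412.06728.

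\bibitem{bgw} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In {\em ACM STOC}, 1988.

\bibitem{cgs} C.~Cr\'epeau, D.~Gottesman, and A.~Smith. Secure multi-party quantum computation. In {\em ACM STOC}, 2002. arXiv:quant-ph/0206138.

\bibitem{bcghs} M.~Ben-Or, C.~Cr\'epeau, D.~Gottesman, A.~Hassidim, and A.~Smith. Secure multiparty quantum computation with (only) a strict honest majority. In {\em IEEE FOCS}, 2006. arXiv:0801.1544.

\bibitem{lrw} V.~Lipinska, J.~Ribeiro, and S.~Wehner. Secure multi-party quantum computation with few qubits. arXiv:2004.10486.

\bibitem{bnz} M.~Bafna, Q.~T. Nguyen, and T.~Zhang. Gap amplification for local Hamiltonians with combinatorial soundness. arXiv:2610.04952, Section~4.

\bibitem{bgv} N.~P. Breuckmann, L.~Golowich, and U.~Vazirani. Fault-tolerant quantum computation with adversarial errors. arXiv:2608.16857.

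\bibitem{constfrac} Fault-tolerant quantum computation with a constant fraction of adversarial errors. Preprint, arXiv:2612.29299.

\bibitem{ab} D.~Aharonov and M.~Ben-Or. Fault-tolerant quantum computation with constant error rate. arXiv:quant-ph/9906129.

\bibitem{steane} A.~M. Steane. Active stabilization, quantum computation, and quantum state synthesis. {\em Phys. Rev. Lett.}, 78:2252, 1997.

\bibitem{hmp} M.~Hirt, U.~Maurer, and B.~Przydatek. Efficient secure multi-party computation. In {\em ASIACRYPT}, 2000.

\bibitem{bth} Z.~Beerliov\'a-Trub\'iniov\'a and M.~Hirt. Perfectly-secure MPC with linear communication complexity. In {\em TCC}, 2008.

\bibitem{bk} S.~Bravyi and A.~Kitaev. Universal quantum computation with ideal Clifford gates and noisy ancillas. {\em Phys. Rev. A}, 71:022316, 2005.

\bibitem{campbell} E.~T. Campbell. Enhanced fault-tolerant quantum computing in $d$-level systems. {\em Phys. Rev. Lett.}, 113:230501, 2014.

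\bibitem{kt} A.~Krishna and J.-P. Tillich. Towards low overhead magic state distillation. {\em Phys. Rev. Lett.}, 123:070507, 2019.

\bibitem{dulek} Y.~Dulek, A.~B. Grilo, S.~Jeffery, C.~Majenz, and C.~Schaffner. Secure multi-party quantum computation with a dishonest majority. arXiv:1909.13770.

\bibitem{gw} V.~Guruswami and C.~Wang. Linear-algebraic list decoding for variants of Reed--Solomon codes. {\em IEEE Trans. Info. Theory}, 59(6):3257--3268, 2013.

\bibitem{kl} E.~Knill and R.~Laflamme. Theory of quantum error-correcting codes. {\em Phys. Rev. A}, 55:900, 1997.

\end{thebibliography}
\end{document}
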